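\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\alow}{\underline{\alpha}}
\newcommand{\aup}{\overline{\alpha}}
\newcommand{\aor}{\alpha_{\mathrm{oracle}}}
\newcommand{\aon}{\alpha_{\mathrm{on}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\OPT}{OPT}
\title{The Optimal Geometry-Dependent Coefficient for Online and Offline\\ Non-Monotone DR-Submodular Maximization}
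\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For maximizing nonnegative DR-submodular functions over down-closed convex sets containing $\zeta\one$, Aggarwal and Lu (2026) bound the best approximation coefficient from both sides, and their bounds differ for all $\zeta<1/2$. Chen et al.\ (2026) characterize the offline coefficient at $\zeta=0$. We close the gap at every level: the best online and offline coefficients both equal a variational quantity $\chi(\zeta)$. This follows from a theorem that needs neither down-closedness nor a diagonal point. For every class of convex sets closed under replication of coordinates, the best query-efficient online and offline coefficients equal a first-order symmetry gap of the class. That coefficient is attained exactly, with regret $O(\sqrt T)$ from polynomially many gradients per round and $O(T^{5/6})$ from one. For fixed $\zeta,\varepsilon>0$, a learner with linear arithmetic and one projection per round attains $\chi(\zeta)-\varepsilon$ with $O(\sqrt T)$ regret from one noisy value per round; the earlier rate was $O(T^{3/4})$. We do not evaluate $\chi(\zeta)$ in closed form, but an explicit bound shows that it exceeds the coefficient of Aggarwal and Lu for all $0<\zeta<1/2$. We also lower their upper bound on two intervals.
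\end{abstract}

\section{Introduction}
Spending more on one activity often lowers the return on all activities, and past some point it lowers the total. Non-monotone DR-submodular functions, whose gradients are coordinatewise nonincreasing on $[0,1]^d$, describe such objectives. The fraction of the optimum that polynomially many queries can secure depends on the shape of the feasible set $K$. We determine this dependence.

\citet{al} describe a down-closed convex set by a level $\zeta$ with $\zeta\one\in K$. Their Theorem~7.4 states that the best online and offline coefficients satisfy
\begin{equation}\label{eq:old}
 \alow(\zeta)\le\aon(\zeta)\le\aor(\zeta)\le\aup(\zeta),
 \qquad \alow(\zeta)=\frac12-\frac{(1-2\zeta)_+^2}{2(3-2\zeta)^2},
\end{equation}
where $\aup(0)\approx0.4704$ and the two ends meet only for $\zeta\ge1/2$. Later work treats $\zeta=0$. There \citet{ad} raise $4/9$ to $2\sqrt3-3$, and \citet{chen} express $\aor(0)$ as an infimum over functions they call balanced tests.

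Our first main result replaces \eqref{eq:old} by an equality. Section~\ref{sec:tests} uses balanced tests to assign a number $\chi(K)$ to every compact convex $K\subseteq[0,1]^d$. If a class $\cK$ of such sets is closed under replacing each coordinate by an average of copies, then
\begin{equation}\label{eq:main}
 \aon(\cK)=\aor(\cK)=\inf_{K\in\cK}\chi(K),
\end{equation}
and one query per round attains this coefficient exactly. The down-closed sets containing $\zeta\one$ form such a class, so $\aon(\zeta)=\aor(\zeta)=\chi(\zeta)$. Other examples are the sets $\{\sum_jy_j\le\zeta d\}$, the sets $\{\sum_jy_j=\zeta d\}$, and all replications of one fixed convex set.

Our second main result is an efficient learner that strictly improves on $\alow$. For fixed $\zeta,\varepsilon>0$, it attains $\chi(\zeta)-\varepsilon$ with $O(\sqrt T)$ regret, using one projection and one noisy gradient or noisy value per round. Moreover, for $0<\zeta<1/2$,
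\begin{equation}\label{eq:lower}
 \chi(\zeta)\ge\alow\bigl(\zeta+\gamma(\zeta)\bigr)>\alow(\zeta),\qquad
 \gamma(\zeta)=\frac{2\zeta(1-\zeta)^2(1-2\zeta)^2}{(3-2\zeta)(3-4\zeta-4\zeta^2+4\zeta^3)},
\end{equation}
and for $0<\zeta\le1/4$,
\begin{equation}\label{eq:upper}
 \chi(\zeta)\le2\varrho(1-\varrho),\qquad \varrho=1-(1-\zeta)^{1/(2\zeta)}.
\end{equation}
At $\zeta=1/5$, for example, the numerical range shrinks from $[0.4733,0.4919]$ to $[0.4756,0.4896]$. These explicit bounds do not meet. Optimality of the learner comes from \eqref{eq:main}.

\paragraph{Technical novelty in achievability.}
We take from \citet{chen} the idea that comparison fields are dual to balanced tests, and that a nearly balanced function can be repaired. They first reduce to boundedly many coordinate values, and their query bounds are for fixed accuracy. We repair balance at a price polynomial in both dimension and inverse accuracy. The duality can then be applied in the original dimension, to any feasible set, with an error that decreases with the horizon. For \eqref{eq:lower}, we add to the two coordinate paths of \citet{al} a third path and a potential with signed weights. This uses values on the upper path that their proof discards.

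\paragraph{Technical novelty in the upper bound.}
The hidden-set argument is that of \citet{vondrak} and \citet{chen}. We hide a fractional pattern by independent cyclic shifts, so that the argument applies at every point of an arbitrary convex set. For \eqref{eq:upper}, we let the coverage term of \citet{ogv} have a non-integer number of elements.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Online achievability.} Corollary~\ref{cor:rules} gives comparisons with the optimal coefficient. Corollaries~\ref{cor:exact} and~\ref{cor:fast} give the regret bounds.
\item \textbf{Offline upper bound.} Lemma~\ref{lem:hard} gives the matching query lower bound.
\item \textbf{Explicit bounds.} Corollary~\ref{cor:explicit} proves \eqref{eq:lower}, and Proposition~\ref{prop:upper} proves \eqref{eq:upper}.
\item \textbf{Consequences.} Theorem~\ref{thm:main} proves \eqref{eq:main}, and Corollary~\ref{cor:discrete} transfers it to set functions.
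\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}lllX@{}}
\toprule
Result & Feasible sets & Coefficient & Regret and queries per round\\
\midrule
\citet{al} & down-closed, level $\zeta$ & $\alow(\zeta)$ & $T^{1/2}$, one gradient; $T^{3/4}$, one noisy value\\
\citet{ad} & down-closed & $2\sqrt3-3$ & the same rates\\
\citet{chen} & down-closed & $\chi(0)-\varepsilon$ & offline\\
Corollary~\ref{cor:exact} & any convex $K$ & $\chi(K)$ & $T^{1/2}$, polynomially many gradients; $T^{5/6}$, one\\
Corollary~\ref{cor:fast} & down-closed, $\zeta>0$ & $\chi(\zeta)-\varepsilon$ & $T^{1/2}$, one gradient or one noisy value\\
\bottomrule
\end{tabularx}
\caption{Achievable coefficients. The coefficient $\chi$ is optimal by Theorem~\ref{thm:main}.}
\end{table}

\section{Related Work}
\paragraph{Offline continuous relaxations.}
Measured continuous greedy gives $1/e$ on down-closed sets \citep{fns}, and \citet{bf} reach $0.401$. The work closest to ours is \citet{chen}. It finds the offline threshold for the class of all down-closed sets, with polynomial-time and deterministic algorithms. Dependence on geometry was studied by \citet{bfns} through the density of a cardinality constraint, and by \citet{mf} through the distance of a convex set from the origin.

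\paragraph{Upper-linearizable optimization.}
\citet{pa} reduce online maximization to online linear optimization by bounding the reward deficit with a term linear in the comparator. \citet{al} and \citet{ad} construct explicit bounds of this kind. Section~\ref{sec:explicit} starts from the map $x/(b+x)$ and the coordinate order of the former. From the latter it takes the idea of lowering the action on small coordinates and paying for this along the upper path.

\paragraph{Upper bounds.}
The symmetry gap of \citet{vondrak} gave the bounds $0.478$ \citep{ogv}, $8/17$ \citep{fk}, and $\aup(\zeta)$ \citep{al}. Equation \eqref{eq:main} shows that its first-order form is tight for every replication-closed class of convex constraints. Exponents inversely proportional to the density, as in \eqref{eq:upper}, also occur for monotone objectives \citep{fns,fkb}.

\section{Problem Definition and Background}
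\subsection{Objectives and feasible sets}
Operations on vectors are coordinatewise, and $Q=[0,1]^d$. A $C^1$ function is \emph{DR} if $y\le y'$ implies $\nabla f(y)\ge\nabla f(y')$. For $C^2$ functions this says that all Hessian entries are nonpositive. An \emph{objective} is a nonnegative DR function on $Q$. We use two standard facts \citep[Lemmas~A.2--A.3]{al}. Composition with an affine map whose matrix is nonnegative preserves DR. A DR function is concave on the segment between comparable points $y,y'$, so that
\begin{equation}\label{eq:tangent}
 f(y')\le f(y)+\ip{\nabla f(y)}{y'-y}.
\end{equation}
An $\ell_\infty$ Lipschitz constant of $f$ is
\begin{equation}\label{eq:G}
 G(f)=\sum_j\max_Q|\partial_jf|\le\|\nabla f(\zero)\|_1+\|\nabla f(\one)\|_1.
\end{equation}

A feasible set $K\subseteq Q$ is nonempty, compact, and convex, with diameter at most $D$. Its \emph{$m$-fold replication} is $K^{[m]}=\{z\in[0,1]^{d\times m}:\bar z\in K\}$, where $\bar z$ is the vector of row means. A class $\cK$ of feasible sets is \emph{replication-closed} if it contains all replications of its members. The class $\cK_\zeta$ of down-closed feasible sets containing $\zeta\one$ is replication-closed. Its smallest member containing a point $x$ is
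\[
 K_\zeta(x)=\{y\in Q: y\le\lambda x+(1-\lambda)\zeta\one\text{ for some }\lambda\in[0,1]\}.
\]

\subsection{Online and offline oracle models}
The models are those of \citet{al}. Objectives $f_1,\dots,f_T$ with $f_t\le M$ and $\|\nabla f_t\|_2\le B$ are fixed in advance. In round $t$ the learner plays $p_t\in K$ and may then query $f_t$ anywhere in $Q$. Noisy gradients and noisy values are conditionally unbiased, with conditional second moments at most $B_1^2$ and $M_1^2$. The regret is
\[
 \Reg_\alpha(T)=\alpha\max_{o\in K}\sum_tf_t(o)-\E\sum_tf_t(p_t).
\]
With exact values and gradients, $\aon(\cK)$ is the supremum of the $\alpha$ for which one learner, on every $K\in\cK$, makes $\operatorname{poly}(d,T,D,M,B)$ queries and has $\Reg_\alpha(T)\le\operatorname{poly}(d,D,M,B)\,T^\kappa$ for a fixed $\kappa<1$.

Offline there is one objective and a supplied scale $0<v\le\OPT=\max_Kf$. The number $\aor(\cK)$ is the supremum of the $\alpha$ for which one algorithm, for every $\varepsilon$, returns $p\in K$ with $\E f(p)\ge(\alpha-\varepsilon)\OPT$ after $\operatorname{poly}(d,1/\varepsilon,D,M/v,B/v)$ queries.

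For a general class, the algorithm knows $K$. In the definitions of $\aon(\zeta)$ and $\aor(\zeta)$, it accesses $K\in\cK_\zeta$ only through Euclidean projections $\Pi_K$, which count as queries. These definitions count oracle calls, and we bound other computation only where we say so.

\subsection{Balanced tests}\label{sec:tests}
For a function $V(l,u)$ on $[0,1]^k\times[0,1]^k$, write $\bar V(y)=V(y,y)$. Its \emph{imbalance} at $x\in[0,1]^k$ is
\[
 r_i^V(y)=\partial_{u_i}V(y,y)-x_i\,\partial_i\bar V(y)\qquad(i\in[k]).
\]
The following definition extends that of \citet{chen}, who treat the box $P=\{y:y\le x\}$ with polynomial tests.

\begin{definition}[Tests and their gap]
A \emph{test at $x$} is a nonnegative $C^2$ DR function $V$ on $[0,1]^{2k}$ with $r_i^V\equiv0$ for all $i$. For nonempty compact $P\subseteq[0,1]^k$, let $\chi(x,P)$ be the largest $\alpha$ such that $\max_P\bar V\ge\alpha V(\zero,\one)$ for every test at $x$. Put
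\[
 \chi(K)=\inf_{x\in K}\chi(x,K),\qquad \chi(\cK)=\inf_{K\in\cK}\chi(K),\qquad \chi(\zeta)=\chi(\cK_\zeta).
\]
\end{definition}
Constant tests give $\chi(x,P)\le1$. Since $\chi(x,P)$ is nondecreasing in $P$, we have $\chi(\zeta)=\inf_{k,x}\chi(x,K_\zeta(x))$.

Give the variable $l_i$ the \emph{weight} $\omega_{l_i}=1-x_i$ and the variable $u_i$ the weight $\omega_{u_i}=x_i$. Define
\begin{equation}\label{eq:J}
 w_i=(1-x_i)l_i+x_iu_i,\qquad J=k^2-\Bigl(\sum_iw_i\Bigr)^2.
\end{equation}
Every function of $w$ has zero imbalance. Also $0\le J\le k^2$, and $\partial_a\partial_bJ=-2\omega_a\omega_b$ for any two variables $a,b$.

\section{Structural Results}
We first turn the inequality that defines $\chi$ into a comparison with a polynomially bounded field. We then bound $\chi(\zeta)$ from below explicitly.

\subsection{A comparison with the optimal coefficient}
Fix $0<\sigma\le1/2$. Let $\xi$ have independent coordinates with density $\phi(t)=30t^2(1-t)^2$ on $[0,1]$. For a $C^1$ function $h$ on a cube, put $Sh(y)=\E h((1-\sigma)y+\sigma\xi)$. The argument moves by at most $\sigma$ in $\ell_\infty$. Integration by parts gives
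\begin{equation}\label{eq:parts}
 \frac{\partial_jSh(y)}{1-\sigma}=\E\,\partial_jh((1-\sigma)y+\sigma\xi)
 =-\frac1\sigma\int h((1-\sigma)y+\sigma\xi)\,\phi'(\xi_j)\prod_{i\ne j}\phi(\xi_i)\,d\xi .
\end{equation}
The last expression can be differentiated and integrated by parts again, since $\phi'$ also vanishes at $0$ and $1$. As $\int|\phi'|=15/4$ and $\int|\phi''|=40/\sqrt3$, the function $Sh$ is $C^2$ and
\begin{equation}\label{eq:smooth}
 |\partial_jSh|\le4\|h\|_\infty/\sigma,\qquad |\partial_i\partial_jSh|\le24\|h\|_\infty/\sigma^2.
\end{equation}

For the next two lemmas, fix $x\in[0,1]^k$, a nonempty compact set $P\subseteq[0,1]^k$, and $0\le\alpha\le\chi(x,P)$. Put
\[
 I=\{i:\sigma\le x_i\le1-\sigma\},\qquad \Lambda=17k^3/\sigma^2.
\]
Let $\cV$ be the convex set of nonnegative $C^2$ DR functions $V$ on $[0,1]^{2k}$ with $\|\nabla V\|_1\le1$ everywhere and $r_i^V\equiv0$ for $i\notin I$. For $V\in\cV$, define
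$\mathsf SV(l,u)=\E V((1-\sigma)l+\sigma\xi,(1-\sigma)u+\sigma\xi)$, with the same $\xi$ in both arguments. Then
\begin{equation}\label{eq:SV}
 \mathsf SV\in\cV,\qquad |\mathsf SV-V|\le\sigma,\qquad r_i^{\mathsf SV}=(1-\sigma)Sr_i^V.
\end{equation}

\begin{lemma}[Repairing balance at polynomial cost]\label{lem:repair}
Every $V\in\cV$ satisfies
\[
 \alpha V(\zero,\one)\le\max_P\bar V+2\sigma+\Lambda\max_i\|r_i^V\|_\infty .
\]
\end{lemma}
\begin{proof}
Let $\eta=\max_i\|r_i^V\|_\infty$, $W=\mathsf SV$, and $r_i=r_i^W$. Put $E=\sum_{n\in I}(u_n-l_n)r_n(w)$. This function is $C^2$, vanishes on the diagonal, has the same imbalance as $W$, and satisfies $|E|\le k\eta$. For variables $a\in\{l_i,u_i\}$ and $b\in\{l_j,u_j\}$,
\[
 \partial_a\partial_bE=\omega_a\omega_b\sum_{n\in I}(u_n-l_n)\partial_i\partial_jr_n(w)\pm\omega_b\,\partial_jr_i(w)\pm\omega_a\,\partial_ir_j(w).
\]
The second term vanishes unless $i\in I$, in which case $1\le\omega_a/\sigma$. The third term is symmetric. Hence \eqref{eq:smooth} gives $|\partial_a\partial_bE|\le(24k+8)\eta\,\omega_a\omega_b/\sigma^2\le32k\eta\,\omega_a\omega_b/\sigma^2$. It follows that
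\[
 W'=W-E+k\eta+16k\eta\sigma^{-2}J
\]
is DR, has zero imbalance, and satisfies $W'\ge W\ge0$. So $W'$ is a test at $x$. On the diagonal, $W'\le W+\Lambda\eta$. Therefore $\alpha W(\zero,\one)\le\max_P\bar W+\Lambda\eta$, and \eqref{eq:SV} completes the proof.
\end{proof}

To let several coordinates share a level, consider a map $\iota:[d]\to[k]$ and write $y_\iota=(y_{\iota(j)})_{j\le d}$ for $y\in[0,1]^k$.

\begin{lemma}[Comparison with every comparator]\label{lem:comparison}
There are a finitely supported random point $H\in P$ and signed measures $\nu_1,\dots,\nu_k$ on $[0,1]^k$, each of total variation at most $\Lambda$, with the following property. For all $d$ and $\iota$, every objective $f$, and every $o\in Q$,
\begin{equation}\label{eq:comparison}
 \alpha f(o)-\E f(H_\iota)\le\ip{g}{o-x_\iota}+10\sigma G(f),
 \qquad g_j=\int\partial_jSf(y_\iota)\,\nu_{\iota(j)}(dy).
\end{equation}
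Each $\nu_i$ is a multiple of a point mass or a finite linear combination of laws of vectors $(1-\sigma)y+\sigma\xi$.
\end{lemma}
\begin{proof}
\emph{The measures.} For $V\in\cV$ we have $|r_i^V|\le1$, so by \eqref{eq:smooth} the functions $\bar V$ and $Sr_i^V$ are uniformly Lipschitz. Choose finite sets $P_0\subseteq P$ and $Y\subseteq[0,1]^k$, independent of $V$, on which the maxima of $\bar V$ over $P$ and of $\Lambda|Sr_i^V|$ over the cube are attained to within $\sigma$. Lemma~\ref{lem:repair} applied to $\mathsf SV$, together with \eqref{eq:SV}, gives
\[
 \alpha V(\zero,\one)\le\max_{P_0}\bar V+\Lambda\max_{i,\,y\in Y}|Sr_i^V(y)|+6\sigma .
\]
Thus, for each $V\in\cV$, some law of $H$ on $P_0$ and some array $\mu$ with $\sum_{i,y}|\mu_{iy}|\le\Lambda$ satisfy
\begin{equation}\label{eq:minimax}
 \alpha V(\zero,\one)-\E\bar V(H)-\sum_{i\in I}\sum_{y\in Y}\mu_{iy}Sr_i^V(y)\le6\sigma .
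\end{equation}
The pairs formed by the law and the array make up a compact convex set of finite dimension. The left side is affine in the pair and linear in $V$. By the minimax theorem \citep{sion}, one pair satisfies \eqref{eq:minimax} for all $V\in\cV$. For $i\in I$, define $\nu_i$ by $\int h\,d\nu_i=\sum_y\mu_{iy}Sh(y)$. For $i\notin I$, let $\nu_i$ put mass $\alpha$ at $\zero$ if $x_i<\sigma$, and at $\one$ if $x_i>1-\sigma$.

\emph{The comparison.} Let $G=G(f)$, which we may assume positive. The function $\tilde f=Sf$ is a $C^2$ objective with $G(\tilde f)\le G$. Put $o'_j=o_j$ if $\iota(j)\in I$, and $o'_j=x_{\iota(j)}$ otherwise. For $V(l,u)=\tilde f((\one-o')l_\iota+o'u_\iota)$, the chain rule gives
\[
 r_i^V(y)=\sum_{j:\iota(j)=i}(o'_j-x_i)\,\partial_j\tilde f(y_\iota).
\]
Hence $V/G\in\cV$, and \eqref{eq:minimax} becomes
\[
 \alpha\tilde f(o')-\E\tilde f(H_\iota)\le\sum_{\iota(j)\in I}g_j(o_j-x_{\iota(j)})+6\sigma G.
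\]
Next, $\tilde f(o)-\tilde f(o')=\sum_{\iota(j)\notin I}(o_j-x_{\iota(j)})a_j$, where $a_j$ is the average of $\partial_j\tilde f$ on the segment from $o'$ to $o$. Suppose $x_{\iota(j)}<\sigma$. Then $o_j-x_{\iota(j)}\ge-\sigma$ and $a_j\le\partial_j\tilde f(\zero)$, so
\[
 (o_j-x_{\iota(j)})\bigl(a_j-\partial_j\tilde f(\zero)\bigr)\le2\sigma\max_Q|\partial_j\tilde f|.
\]
If $x_{\iota(j)}>1-\sigma$, the same bound holds with $\one$ in place of $\zero$. Consequently
\[
 \alpha\bigl(\tilde f(o)-\tilde f(o')\bigr)\le\sum_{\iota(j)\notin I}g_j(o_j-x_{\iota(j)})+2\sigma G.
\]
Add the two bounds and use $|\tilde f-f|\le\sigma G$ at $o$ and at $H_\iota$.
\end{proof}

For an integer $n\ge2$, let $q=(0,1/n,\dots,(n-1)/n)$ and $\chi_n(\zeta)=\chi(q,K_\zeta(q))\ge\chi(\zeta)$.

\begin{corollary}[Upper-linearizability with the optimal coefficient]\label{cor:rules}
Let $n\ge2$ and $\sigma=1/n$. In each case below, every state $x\in K$ has a random action $p(x)\in K$, independent of the objective, and a field $g(f,x)$ such that
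\begin{equation}\label{eq:rule}
 \alpha f(o)-\E f(p(x))\le\ip{g(f,x)}{o-x}+12G(f)/n\qquad(o\in Q).
\end{equation}
The field has the form \eqref{eq:comparison}, with measures of total variation at most $\Lambda$.
\begin{enumerate}
\item[(a)] $K$ is any feasible set, $\alpha=\chi(K)$, and $\Lambda=17d^3n^2$.
\item[(b)] $K\in\cK_\zeta$, $\alpha=\chi(\zeta)$, and $\Lambda=17d^3n^2$. The action and field do not depend on $K$.
\item[(c)] $K\in\cK_\zeta$, $\alpha=\chi_n(\zeta)$, and $\Lambda=17n^5$. The action and field are read from one finite table that depends only on $\zeta$ and $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), fix a finite $(\sigma/\Lambda)$-net of $K$ in $\ell_\infty$, and let $x'$ be the first net point nearest to $x$. Apply Lemma~\ref{lem:comparison} at $x'$ with $k=d$, $\iota$ the identity, and $P=K$. Since $\|g\|_1\le\Lambda G(f)$, replacing $x'$ by $x$ costs at most $\sigma G(f)$. For (b), let $x'$ be $x$ rounded down to a grid of mesh $\sigma/\Lambda$, and take $P=K_\zeta(x')\subseteq K$.

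For (c), put $x'_j=\lceil(n-1)x_j\rceil/n$ and choose $\iota$ with $x'=q_\iota$. Apply the lemma at $q$ with $P=K_\zeta(q)$. We have $x'=(1-\sigma)x+\sigma z$ for some $z\in Q$. The point $o'=(1-\sigma)o+\sigma z\in Q$ is within $\sigma$ of $o$, and $o'-x'=(1-\sigma)(o-x)$. Since $x'\le x+\sigma\one$, the action $p(x)=(H_\iota-\sigma\one)_+$ lies in $K_\zeta(x)\subseteq K$. Inequality \eqref{eq:comparison} at $o'$ now gives \eqref{eq:rule} with the field $(1-\sigma)g$.

In every case the rule is constant on each of finitely many Borel sets of states, so it is measurable.
\end{proof}

\subsection{An explicit coefficient}\label{sec:explicit}
The action $R(x)=x/(b+x)$ of \citet{al} has coefficient $\alow(1-b)$ and needs the level $\zeta\ge1-b$. We lower this action on some coordinates without losing value, so that a smaller level suffices. Fix $b\in[1/2,1]$ and $\beta=b+1/2$, and let $a,s$ satisfy
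\begin{equation}\label{eq:params}
 0\le s^2\le a\le s\le1/2,\qquad (s-a)\beta/b\ge s^2/4 .
\end{equation}
Define
\[
 \Gamma=\frac{\beta^2}b=1+b+\frac1{4b}=\frac1{\alow(1-b)},\qquad
 c_0=s-a+\frac{s(1-s)}{2b},\qquad c_1=\frac{s^2}{4b},
\]
and the scalar maps
\[
 Z(x)=\frac{(1-a)x}{b+(1-a)x},\qquad
 \widetilde R(x)=Z(x)+(1-Z(x))\frac{(a+c_0)x+c_1}\Gamma .
\]

\begin{lemma}[A smaller action with the same coefficient]\label{lem:action}
Let $V$ be a test at $x$, and let $h_j=\min\{R(x_j),\widetilde R(x_j)\}$. Then $V(\zero,\one)\le\Gamma\,\bar V(h)$.
\end{lemma}
\begin{proof}
Write $F=\bar V$. Call $j$ \emph{lowered} if $\widetilde R(x_j)<R(x_j)$, and \emph{ordinary} otherwise. Put $(z_j,z_j^+)=(Z(x_j),1)$ for lowered $j$, and $z_j=z_j^+=R(x_j)$ for ordinary $j$.

For scalar $x$, we have $R(x)=Z(x)+(1-Z(x))aR(x)$ and $\Gamma R(x)-x=\frac1{4b}-\frac{(x-1/2)^2}{b+x}$. A lowered coordinate therefore satisfies
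\begin{equation}\label{eq:lowered}
 c_0x_j+c_1<a\bigl(\Gamma R(x_j)-x_j\bigr)\le\frac a{4b},\qquad\text{and hence}\qquad x_j<\frac12,
\end{equation}
because $c_0/2+c_1=(s-a)/2+s/(4b)\ge a/(4b)$. We prove the two inequalities
\begin{equation}\label{eq:two}
 V(\zero,\one)\le(\Gamma-a-c_0-c_1)F(z)+(a+c_0)V(z,z^+)+c_1F(z^+)\le\Gamma F(h).
\end{equation}

\emph{The second inequality.} This has the form of the asymmetric double-greedy bound used by \citet{bf}. With $\rho=s/(2\beta)$, the three weights divided by $\Gamma$ are $m_0=(1-\rho)^2$, $m_1=2\rho(1-\rho)$, and $m_2=\rho^2$. Also $h_j=z_j+\lambda_j(z_j^+-z_j)$, where $\lambda_j=m_2+m_1x_j$. Move $l$ from $z$ to $h$ and $u$ from $z^+$ to $h$, both linearly in unit time. Since $l\le u$, balance and DR give $\partial_{l_j}V(l,u)\ge(1-x_j)\partial_jF(u)$ and $\partial_{u_j}V(l,u)\le x_j\partial_jF(l)$. Moreover,
\[
 m_0\lambda_j-m_1x_j(1-\lambda_j)=m_2(1-\lambda_j)-m_1(1-x_j)\lambda_j=m_0m_2(1-2x_j)^2 .
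\]
The time derivative of $m_0F(l)+m_1V(l,u)+m_2F(u)$ is thus at least
\[
 m_0m_2\sum_j(z_j^+-z_j)(1-2x_j)^2\bigl(\partial_jF(l)-\partial_jF(u)\bigr)\ge0,
\]
and the final value of this function is $F(h)$.

\emph{A potential for the first inequality.} For $\theta\in[0,1]^k$ and $\tau\in[0,1/(4b)]$, put
\[
 l=\theta z,\quad y=\one-\theta(\one-z),\quad y^+=\one-\theta(\one-z^+),\quad
 c=c(\tau)=c_0+\frac{1-a}b\Bigl(\frac1{4b}-\tau\Bigr).
\]
Then $l\le y\le y^+$ and $c\ge c_0\ge0$. Define
\[
 \Phi=bF(l)+(1-a)V(l,y)+aV(l,y^+)+(\tau-c-c_1)F(y)+cV(y,y^+)+c_1F(y^+).
\]
At $(\theta,\tau)=(\zero,0)$, this is $bF(\zero)+V(\zero,\one)$. At $(\one,1/(4b))$, it is the middle expression in \eqref{eq:two}. We increase $\tau$, pausing at a time $\tau_j$ to raise $\theta_j$ from $0$ to $1$. It suffices to show that $\Phi$ never decreases.

\emph{Increasing $\tau$.} The vector $e=\frac{1-a}b\,x(y^+-y)$ has $e_j=\theta_jz_j$ for lowered $j$ and $e_j=0$ otherwise, so $\zero\le e\le y$. Balance and two applications of \eqref{eq:tangent} give
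\[
 \partial_\tau\Phi=F(y)-\frac{1-a}b\bigl(V(y,y^+)-F(y)\bigr)\ge F(y)-\ip{\nabla F(y)}e\ge F(y-e)\ge0 .
\]

\emph{Raising $\theta_j$.} Write $x=x_j$ and $r=z_j/(1-z_j)$. Let $A,C,C^+$ be the values of $\partial_jF$ at $l,y,y^+$, and define $N$ by $\partial_{l_j}V(y,y^+)=(1-x)C-N$. Balance and DR give $0\le N\le(1-x)(C-C^+)$ and
\begin{gather*}
 \partial_{l_j}V(l,y)\ge(1-x)C,\qquad \partial_{l_j}V(l,y^+)\ge(1-x)C-N,\\
 \partial_{u_j}V(l,y)\le xA,\qquad \partial_{u_j}V(l,y^+)\le xA,\qquad \partial_{u_j}V(y,y^+)\le xC.
\end{gather*}
The term of $\Phi$ with $F(y)$ is differentiated exactly, so the sign of its weight is irrelevant.

For ordinary $j$, we have $r=x/b$. Take $\tau_j=x(1-x)/b$. Substitution gives
\[
 \frac{\partial_{\theta_j}\Phi}{1-z_j}\ge(br-x)A+\bigl(r(1-x)-\tau_j\bigr)C+c_1(C-C^+)+(c-ra)N.
\]
The first two terms vanish. The rest is nonnegative if $c_1+(1-x)(c-ra)\ge0$, which is clear for $x=1$. For $x<1$, put $t=x-1/2$. Using $c(\tau_j)=c_0+(1-a)t^2/b^2$ and $1/(1-x)\ge2+4t$,
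\[
 c-ra+\frac{c_1}{1-x}\ge\frac{(s-a)\beta}b-\frac{a-s^2}b\,t+\frac{1-a}{b^2}\,t^2
 \ge\frac{(s-a)\beta}b-\frac{(a-s^2)^2}{4(1-a)}\ge0 .
\]
The last step uses $0\le a-s^2\le a(1-a)$ and \eqref{eq:params}.

For lowered $j$, we have $r=(1-a)x/b$, and $y^+$ does not move. Substitution gives
\[
 \frac{\partial_{\theta_j}\Phi}{1-z_j}\ge\bigl(br-(1-a)x\bigr)A+\bigl(r(1-x)+c(\tau)x+c_1-\tau\bigr)C+(c-ra)N.
\]
The first term vanishes. The coefficient of $C$ is nonnegative at $\tau=0$. At $\tau=1/(4b)$ it is negative, by \eqref{eq:lowered} and $r(1-x)\le(1-a)/(4b)$. Let $\tau_j$ be its zero. Finally, $x<1/2$ gives $ra\le a(1-a)/(2b)\le s(1-s)/(2b)\le c$, so the last term is nonnegative.
\end{proof}

\begin{corollary}[Strict improvement]\label{cor:explicit}
Inequality \eqref{eq:lower} holds for $0<\zeta<1/2$.
\end{corollary}
\begin{proof}
The function $1-\widetilde R$ is a constant plus a positive multiple of $1/(b+(1-a)x)$. So $\widetilde R$ is increasing and concave, and $\widetilde R(0)\ge0$. If $\widetilde R(\zeta)\le\zeta$, then $\lambda=\widetilde R'(\zeta)$ lies in $[0,1]$ and $\widetilde R(x)\le\lambda x+(1-\lambda)\zeta$. In that case $h\in K_\zeta(x)$, and Lemma~\ref{lem:action} gives $\chi(\zeta)\ge\alow(1-b)$.

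Write $\delta=1/2-\zeta$ and $b=1-\zeta-\gamma$. Since
\[
 1-\widetilde R(\zeta)=\frac b{b+(1-a)\zeta}\Bigl(1-\frac{s\zeta}\beta-\frac{s^2\delta}{2\beta^2}\Bigr),
\]
the condition $\widetilde R(\zeta)\le\zeta$ is equivalent to
\begin{equation}\label{eq:feasible}
 \gamma\le a(1-\zeta)-\frac{bs}\beta-\frac{bs^2\delta}{2\zeta\beta^2}.
\end{equation}
Choose
\[
 \kappa=\frac{1-\zeta}{1+\delta},\qquad s=\frac{2\kappa\delta}{\kappa(1-\zeta)+\delta/\zeta},\qquad
 a=s-\frac{\kappa s^2}4,\qquad \gamma=\frac{\kappa\delta s}2 .
\]
This $\gamma$ simplifies to $\gamma(\zeta)$. We have $\kappa\le2/3$ and $0<s\le2\kappa\zeta\le1/2$. Hence $s^2\le a\le s$ and $0<\gamma<\delta$. Since $b\le1-\zeta$, also $b/\beta\le\kappa$, which gives \eqref{eq:params}. Finally, $b/\beta^2\le1/2$ and $1-\zeta-\kappa=\kappa\delta$, so the right side of \eqref{eq:feasible} is at least
\[
 \kappa\delta s-\frac{s^2}4\Bigl(\kappa(1-\zeta)+\frac\delta\zeta\Bigr)=\gamma .
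\]
The second inequality in \eqref{eq:lower} holds because $\alow$ is strictly increasing on $[0,1/2]$.
\end{proof}

\section{Online Achievability}
We use the reduction of \citet{pa} with projected ascent. The learner keeps a state $x_t\in K$, plays $p(x_t)$, forms an estimate $\widehat g_t$ of $g(f_t,x_t)$, and sets $x_{t+1}=\Pi_K(x_t+\eta\widehat g_t)$. If $\E\|\widehat g_t\|_2^2\le\Sigma^2$ and $\eta=D/(\Sigma\sqrt T)$, then $\E\sum_t\ip{\widehat g_t}{o-x_t}\le D\Sigma\sqrt T$ for every $o\in K$ \citep{zinkevich}.

\subsection{A single query}
By \eqref{eq:comparison} and the first formula in \eqref{eq:parts}, $g_j$ is the integral of $\partial_jf$ against a known signed measure of total variation at most $\Lambda$. Draw $j$ uniformly from $[d]$, and draw a point from the normalized absolute value of that measure. Query the gradient there. Let $\widehat g$ have one nonzero entry, in position $j$, equal to the $j$th entry of the response multiplied by $d$, by the sign of the measure at the point, and by its total variation. This estimate is conditionally unbiased, with $\Sigma=d\Lambda B_1$.

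By the second formula in \eqref{eq:parts}, $g_j$ is also the integral of $f$ against a known signed measure of total variation at most $4n\Lambda$. The same procedure then uses one value query, with $\Sigma=4nd\Lambda M_1$. In either case, summing \eqref{eq:rule} gives
\begin{equation}\label{eq:regret}
 \Reg_\alpha(T)\le D\Sigma\sqrt T+\frac{12}n\sum_tG(f_t).
\end{equation}

\subsection{Attaining the coefficient exactly}
\begin{corollary}[Regret at the optimal coefficient]\label{cor:exact}
Let $K$ be any feasible set and $\alpha=\chi(K)$. With absolute implied constants, there are learners with
\[
 \Reg_\alpha(T)\le
 \begin{cases}
 O\bigl((d^4DB_1+\sqrt dB)\,T^{5/6}\bigr),&\text{one noisy gradient per round},\\
 O\bigl((d^4DM_1+\sqrt dB)\,T^{7/8}\bigr),&\text{one noisy value per round},\\
 DB\sqrt{dT}+24\sqrt dB+B_1,&\operatorname{poly}(d,T)\text{ noisy gradients per round}.
 \end{cases}
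\]
For $K\in\cK_\zeta$, the same bounds hold with $\alpha=\chi(\zeta)$, and $K$ is accessed only by one projection per round.
\end{corollary}
\begin{proof}
Use part (a) or (b) of Corollary~\ref{cor:rules}. By \eqref{eq:G}, $G(f_t)\le2\sqrt dB$. The first two bounds are \eqref{eq:regret} with $n=1+\lceil T^{1/6}\rceil$ and $n=1+\lceil T^{1/8}\rceil$.

For the third, take $n=T+1$ and let $g'$ be the average of $d^3\Lambda^2T^2$ fresh one-gradient estimates of $g=g(f_t,x_t)$. Their errors are martingale differences, so $\E\|g'-g\|_1\le B_1/T$. Obtain $\widehat g_t$ by clipping each entry of $g'$ to $[-B,B]$. Consider
\[
 \Psi(z)=\max_{o\in Q}\bigl[\alpha f_t(o)-\ip z{o-x_t}\bigr],
\]
which is $1$-Lipschitz in $\ell_1$. While $z_j\ge B$, the maximum is attained with $o_j=0$, so lowering $z_j$ to $B$ does not increase $\Psi$. The case $z_j\le-B$ is symmetric. Thus $\Psi(\widehat g_t)\le\Psi(g)+\|g'-g\|_1$. So \eqref{eq:rule} holds for $\widehat g_t$ with the additional error $\|g'-g\|_1$. Sum it over $t$, with $\Sigma=\sqrt dB$.
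\end{proof}
These learners are efficient in queries, but their tables can have exponential size. For $\zeta>0$, a table of constant size comes within $\varepsilon$ of the optimal coefficient.

\subsection{An efficient learner for positive diagonal levels}
\begin{corollary}[Square-root regret from one value]\label{cor:fast}
Let $0<\zeta\le1/2$, $0<\varepsilon<1$, $n\ge384/(\varepsilon\zeta)^2$, and $K\in\cK_\zeta$. There is a learner with
\[
 \Reg_{\chi(\zeta)-\varepsilon}(T)\le\Reg_{\chi_n(\zeta)-\varepsilon}(T)\le
 \begin{cases}
 17n^5\,dDB_1\sqrt T,&\text{one noisy gradient per round},\\
 68n^6\,dDM_1\sqrt T,&\text{one noisy value per round}.
 \end{cases}
\]
It stores a finite table depending only on $\zeta$ and $n$. Each round uses one projection and $O_{\zeta,n}(d)$ arithmetic and sampling operations.
\end{corollary}
\begin{proof}
Put $\theta=\varepsilon/4$ and $f^\theta(y)=f((1-\theta)y+\theta\zeta\one)$. Run the rule of Corollary~\ref{cor:rules}(c) on the objectives $f_t^\theta$, and play $(1-\theta)p(x_t)+\theta\zeta\one\in K$. We claim that
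\begin{equation}\label{eq:contract}
 f^\theta(o)\ge(1-\theta)^2f(o),\qquad G(f^\theta)\le\frac{4f(\zeta\one)}{\theta\zeta^2}.
\end{equation}
Let $y=(1-\theta)o+\theta\zeta\one$. The point $o\vee y$ lies a fraction $\theta$ of the way from $o$ up to $o\vee\zeta\one$. The point $y$ lies a fraction $\theta$ of the way from $o\vee y$ down to $(o\vee y)-(o-\zeta\one)_+\in Q$. Concavity on these two segments and nonnegativity give the first claim.

For the second, let $y\in[\theta\zeta,1-\theta\zeta]^d$. Decrease by $\theta\zeta$ the coordinates with $\partial_jf(y)>0$, or increase by $\theta\zeta$ those with $\partial_jf(y)<0$. Applying \eqref{eq:tangent} to both moves and using $f\ge0$ gives $\theta\zeta\|\nabla f(y)\|_1\le2f(y)$. The images of $\zero$ and $\one$ under the contraction are such points, and they lie on the diagonal. There $f(t\one)\le f(\zeta\one)/\zeta$, since $t\mapsto f(t\one)$ is concave and nonnegative. Now \eqref{eq:G} gives the second claim.

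Let $O=\max_{o\in K}\sum_tf_t(o)$, which is at least $\sum_tf_t(\zeta\one)$. By \eqref{eq:contract}, the contraction lowers the comparator's reward by at most $\varepsilon O/2$, and the last term of \eqref{eq:regret} is at most $48\,O/(n\theta\zeta^2)\le\varepsilon O/2$. The first term of \eqref{eq:regret} is the stated bound.
\end{proof}
For $0<\zeta<1/2$, Corollary~\ref{cor:explicit} allows $\varepsilon<\chi(\zeta)-\alow(\zeta)$. The one-value learner then improves both the coefficient and the rate in $T$ of \citet{al}.

\section{Offline Upper Bound}
\subsection{Hardness from a test}
The cutoff below follows \citet[Lemma~3.2]{vondrak} and its versions for gradient queries in \citet{al} and \citet{chen}.

\begin{lemma}[Hardness on replications]\label{lem:hard}
Let $K\subseteq[0,1]^k$ be a feasible set and $\alpha>\chi(K)$. There are constants $M,B,v>0$ such that, for infinitely many $m$, expected coefficient $\alpha$ on $K^{[m]}$ with these supplied bounds requires $\exp(\Omega(m))$ exact value-and-gradient queries. This holds even when $K^{[m]}$ is known.
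\end{lemma}
\begin{proof}
Choose $x\in K$ and a test $V$ at $x$ with $\max_K\bar V<\alpha V(\zero,\one)$. After adding a small constant, $V\ge v>0$. If a variable has weight zero, then by balance its partial derivative vanishes at the smallest and largest points of the cube, and by DR it vanishes everywhere. Delete these variables.

\emph{Agreement near the diagonal.} Let $V_0=\bar V(w)$, which is DR, and let $E=V-V_0$ and $\Delta=\sum_{i:0<x_i<1}(u_i-l_i)^2$. By balance, $E$ and $\nabla E$ vanish at $(w,w)$, which is within $\sqrt\Delta$ of $(l,u)$. Hence $|E|=O(\Delta)$ and $\|\nabla E\|=O(\sqrt\Delta)$.

Fix a $C^2$ function $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For large $L$, put $\varphi(t)=\psi(L^{-1}\log t)$ and $\varphi(0)=1$. Then $|t\varphi'(t)|+|t^2\varphi''(t)|=O(1/L)$. The Hessian of $V-\varphi(\Delta)E=(1-\varphi)V+\varphi V_0$ is
\[
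 (1-\varphi)\nabla^2V+\varphi\nabla^2V_0-\varphi'\bigl(\nabla\Delta\nabla E^\top+\nabla E\nabla\Delta^\top+E\nabla^2\Delta\bigr)-\varphi''E\,\nabla\Delta\nabla\Delta^\top,
\]
so its entries are at most $O(1/L)$. All remaining weights are positive. Thus, for a constant $C$ independent of $L$,
\[
 V_1=V-\varphi(\Delta)E+CJ/L,\qquad V_2=V_0+CJ/L
\]
are DR and at least $v$. They agree where $\Delta<\delta:=e^{-2L}$, and $V_2$ depends only on $w$. As $L\to\infty$, they converge uniformly to $V$ and $V_0$. Fix $L$ with $\max_K\bar V_2<\alpha V_1(\zero,\one)$.

\emph{The hidden pattern.} For each $i$, take a vector in $[0,1]^n$ with mean $x_i$ and at most one fractional entry. Let $m=nN$, and let row $i$ of $A\in[0,1]^{k\times m}$ consist of $N$ independent uniformly random cyclic shifts of this vector. For the variables that were not deleted, put
\[
 u_i(z)=\frac{\sum_jA_{ij}z_{ij}}{mx_i},\qquad l_i(z)=\frac{\sum_j(1-A_{ij})z_{ij}}{m(1-x_i)} .
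\]
These are weighted averages of entries of $z$, and they give $w=\bar z$. So $f_A(z)=V_1(l(z),u(z))$ and $f_0(z)=\bar V_2(\bar z)$ are objectives whose values and gradient norms are bounded independently of $N$. The point $A$ lies in $K^{[m]}$, and $(l(A),u(A))$ is within $O(1/n)$ of $(\zero,\one)$. Fix $n$ so large that
\begin{equation}\label{eq:gap}
 \alpha f_A(A)>\max_K\bar V_2=\max_{K^{[m]}}f_0 .
\end{equation}
Neither side depends on $N$ or on the shifts.

\emph{Indistinguishability.} For fixed $z$, the difference $u_i(z)-l_i(z)$ is an average of $N$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, $\Pr(\Delta\ge\delta)\le2ke^{-N\delta/(2k)}$. Otherwise $f_A$ and $f_0$ agree near $z$.

Fix the seed of an algorithm with at most $q$ queries and run it on $f_0$. Its queries and output do not depend on $A$. Except with probability $2k(q+1)e^{-N\delta/(2k)}$, all of them have $\Delta<\delta$. By induction on the queries, the run on $f_A$ is then identical, and its output has value at most $\max_{K^{[m]}}f_0$. If $q\le e^{N\delta/(4k)}$, the exceptional probability tends to zero. Average over the seed and use \eqref{eq:gap}: for all large $N$, some $A$ gives expected value below $\alpha f_A(A)$.
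\end{proof}

\subsection{An explicit test}
\begin{proposition}\label{prop:upper}
Inequality \eqref{eq:upper} holds for $0<\zeta\le1/4$.
\end{proposition}
\begin{proof}
Let $x=(1/2,\zeta)$, so that $K_\zeta(x)=[0,1/2]\times[0,\zeta]$. Let $N=1/(2\zeta)\ge2$, and write $t^*=1-t$. Bernoulli's inequality gives $\varrho\le1/2$, so $\mu=(1-2\varrho)/(1-\varrho)$ lies in $[0,1]$. Put
\[
 V=(1-\mu)(u_1l_1^*+l_1u_1^*)+\mu\Bigl[u_1^*\bigl(1-(l_2^*)^N\bigr)+l_1^*\bigl(1-(l_2^*)^{N-1}u_2^*\bigr)\Bigr].
\]
This function is nonnegative, and $V(\zero,\one)=1$. It is DR because a product of nonnegative, nonincreasing, convex functions of distinct variables has nonnegative Hessian entries. On the diagonal, $\partial_{u_1}V=\partial_{l_1}V$ and $\partial_2\bar V=2N\partial_{u_2}V$, so its imbalance is zero. For $y\in K_\zeta(x)$,
\[
 \bar V(y)\le2(1-y_1)\bigl[(1-\mu)y_1+\mu\varrho\bigr]
 =\frac{2\varrho}{1-\varrho}(1-y_1)(y_1+1-2\varrho)\le2\varrho(1-\varrho).
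\]
To obtain $C^2$ tests, use $V(\theta l,\theta u)$ and let $\theta\uparrow1$.
\end{proof}
The bound $\aup$ of \citet[Proposition~6.5]{al} equals $11375/23328$ on $[3329/24151,1/6]$ and $63/128$ on $[103/506,1/4]$. The bound \eqref{eq:upper} is strictly increasing and takes these values at the right endpoints. It is therefore strictly smaller on the rest of both intervals.

\section{Offline and Online Results Transfer}
\begin{theorem}[The optimal online and offline coefficients]\label{thm:main}
For every replication-closed class $\cK$ and every $\zeta\in[0,1]$,
\[
 \aon(\cK)=\aor(\cK)=\chi(\cK),\qquad \aon(\zeta)=\aor(\zeta)=\chi(\zeta),
\]
and all four suprema are attained. The function $\chi(\zeta)$ satisfies \eqref{eq:lower} and \eqref{eq:upper} on their stated ranges. For $0<\zeta\le1/2$, $0<\varepsilon<1$, and $n\ge384/(\varepsilon\zeta)^2$, we have $0\le\chi_n(\zeta)-\chi(\zeta)\le\varepsilon$.
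\end{theorem}
\begin{proof}
By Corollary~\ref{cor:exact}, $\chi(\cK)$ is attained online with $\kappa=5/6$, and so is $\chi(\zeta)$ with projection access.

Every coefficient attained online is attained offline, by the conversion of \citet{pa} and \citet[Proposition~7.3]{al}. Indeed, run a learner with regret $CT^\kappa$ on the constant sequence $f/v$ and return a uniformly random played action $p$. Then $\E f(p)\ge\alpha\OPT-vCT^{\kappa-1}$. This is at least $(\alpha-\varepsilon)\OPT$ once $T\ge(C/\varepsilon)^{1/(1-\kappa)}$, which is a polynomial horizon.

Suppose that some $\alpha'>\chi(\cK)$ were attained offline. Choose $K\in\cK$ and $\alpha$ with $\chi(K)<\alpha<\alpha'$. With $\varepsilon=\alpha'-\alpha$, the algorithm has expected coefficient $\alpha$ on $K^{[m]}\in\cK$ and uses a number of queries polynomial in $m$. This contradicts Lemma~\ref{lem:hard}. The argument covers $\aor(\zeta)$, since an algorithm that knows $K$ can project onto it.

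The explicit bounds are Corollary~\ref{cor:explicit} and Proposition~\ref{prop:upper}. Finally, Corollary~\ref{cor:fast} gives $\chi_n(\zeta)-\varepsilon\le\aon(\zeta)=\chi(\zeta)$.
\end{proof}

\section{Extension to Discrete Submodular Optimization}
\begin{corollary}[Matroid constraints]\label{cor:discrete}
Consider maximizing a nonnegative submodular set function over the independent sets of a known matroid, with polynomially many value queries.
\begin{enumerate}
\item[(i)] If the independence polytope contains $\zeta\one$, then $\chi(\zeta)-\varepsilon$ is attainable.
\item[(ii)] If the independence polytopes of a class of matroids form a replication-closed class $\cK$, then the supremum of the attainable coefficients is $\chi(\cK)$. This covers cardinality constraints of each fixed rational density.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $K$ be the polytope, and replace $f(X)$ by its value on the non-loops of $X$. Let $v\le\OPT$ be the largest value of a set with at most one element. Submodularity and nonnegativity give $f\le dv$, so we may assume $v>0$. The multilinear extension of $f$ is an objective with $M=dv$ and $B=d^{3/2}v$. One query at a random set is a noisy value with $M_1=dv$. Corollary~\ref{cor:exact} and the conversion above give a point of $K$ with expected value at least $(\chi(K)-\varepsilon)\OPT$, after $\operatorname{poly}(d,1/\varepsilon)$ queries. Pipage rounding turns any point of $K$ into an independent set whose expected value is at least the multilinear value \citep{vondrak}. This proves (i) and the achievability in (ii).

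For the converse, restrict $f_A$ and $f_0$ from Lemma~\ref{lem:hard} to the vertices of the cube, where they are nonnegative submodular set functions. Rounding $A$ down gives an independent set whose image $(l,u)$ is still within $O(1/n)$ of $(\zero,\one)$. Use this set in \eqref{eq:gap}. The rest of the proof is unchanged.
\end{proof}

\section{Conclusions}
For every replication-closed class of convex constraints, balanced tests determine the best coefficient attainable with polynomially many queries, and committing to an action before seeing the objective does not lower it. For down-closed sets with a positive diagonal level, an efficient learner comes within any fixed $\varepsilon$ of this coefficient, with square-root regret from one noisy value per round.

The value of $\chi(\zeta)$ for $\zeta<1/2$ is characterized here but not evaluated, and the constants in Corollary~\ref{cor:fast} are large. It remains open whether one query per round gives $O(\sqrt T)$ regret at the exact coefficient, and for which other classes that coefficient can be approached in polynomial time.

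\end{document}
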